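# Analytical Barriers for Multiplayer Reach-Avoid Games in Convex Domains via Ordered Parabolas

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the barrier theorem of Yan, Shi and Zhong, in which any number of faster pursuers defend a chord of a convex planar domain. Each pursuer is represented by a parabola over the chord. The intervals on which successive pursuers are nearest run from left to right, while the vertices of their parabolas run from right to left. The crossing of these two sequences gives every arc of the barrier at once, and names at most two pursuers who can replace the whole coalition. The 0-1 program for the task assignment follows. Strategies are supplied for both teams and verified against arbitrary play.

**Index Terms.** Reach-avoid games; barriers; parallel pursuit; task assignment; differential games.

## I. Introduction

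This paper revisits a reach-avoid game in which evaders try to cross a chord of a convex domain before faster pursuers capture them. Yan, Shi and Zhong [1] showed that the barrier between the winning regions of a pursuit coalition and one evader is an explicit chain of circular and hyperbolic arcs. They deduced that two pursuers per evader suffice, and reduced the task assignment to a 0-1 program.

Their proof introduces an auxiliary payoff, the distance between the players on arrival. It establishes the unimodality of this payoff through a quartic equation and obtains straight trajectories from a Hamiltonian. The barrier is then constructed for one, two and three pursuers in turn, and further pursuers are added one at a time. Separate lemmas treat inactive pursuers and pursuers who start in the target region.

The geometric approach to such games goes back to Isaacs [2]. Petrosyan's parallel strategy confines an evader to its initial Apollonius disc [3], [4], and Dorothy *et al.* [5] gave a feedback strategy that confines it to a slightly larger disc. Fu and Liu [6] verified the geometric solution through the Hamilton-Jacobi-Isaacs equation. Ivanov and Koshkin [7] treated convex domains with positive capture radii. For a more general class of players in free space, Zhao and Ji [8] reduced the game to an intersection test by a differential inequality, and bounded the coalition size by Helly's theorem.

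To recover the arcs of [1], such an intersection test must still be solved. Lee and Bakolas [9] do this for one pursuer by projecting the center of the Apollonius disc onto the target, which is the one-pursuer case of Lemma 1 below. Garcia *et al.* [10] compute a five-piece barrier for two pursuers. For arbitrary coalitions, the closest derivation known to us remains that of [1].

The contribution of this paper is a simpler proof, resting on Lemma 1. First, one comparison of parabolas covers all coalition sizes, so the auxiliary payoff, the quartic, the Hamiltonian and the induction are not needed. Second, inactive pursuers and pursuers in the target region need no separate argument. Third, the same comparison identifies the two sufficient pursuers without Helly's theorem. The theorems themselves, the notion of an active pursuer and the base curves are due to [1]. The pursuit strategy is classical and is reproved to keep the paper self-contained.

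Section II states the game, and Section III proves the key lemma. Sections IV and V derive the barrier and the task assignment. Section VI gives an example, and Section VII concludes.

## II. Problem Statement

### A. Multiplayer Reach-Avoid Games

Let $\Omega\subset\mathbb R^2$ be compact and convex. The target line, play region and target region are
$$\mathcal T=\Omega\cap\{y=0\}=[0,l]\times\{0\},\qquad \Omega_{\rm play}=\Omega\cap\{y<0\},\qquad \Omega_{\rm tar}=\Omega\cap\{y\ge0\},$$
where $l>0$. There are $N_p$ pursuers and $N_e$ evaders, all moving along Lipschitz paths in $\Omega$. Capture means that the positions of a pursuer and an evader coincide. A *coalition* $K$ is a nonempty set of pursuers, identified with the set of their initial positions.

### B. Information Structure and Assumptions

As in [1], the pursuers use non-anticipative strategies: their paths up to time $t$ depend only on the evaders' paths up to time $t$.

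**Assumption 1 (Initial Deployment).** The players start at distinct points, the evaders in $\Omega_{\rm play}$ and the pursuers anywhere in $\Omega$. No two pursuers are mirror images in the $x$-axis.

This is the most general deployment in [1]. The last condition comes from Remark 4 there.

**Assumption 2 (Speed Ratio).** Time is scaled so that the maximum speed is $1$ for every pursuer and $\alpha\in(0,1)$ for every evader. We write $\beta=1-\alpha^2$.

The controls in [1] are unit vectors, so the players always move at their maximum speeds. We first allow lower speeds. Section IV-D shows that all results also hold with unit controls.

## III. Preliminaries

Fix a coalition $K$ and an evader starting at $\mathbf z=(x,y)$.

### A. Evasion Region

For $\mathbf h\in K$ and $\mathbf p\in\mathbb R^2$, completing the square gives
$$\|\mathbf p-\mathbf z\|^2-\alpha^2\|\mathbf p-\mathbf h\|^2=\beta\Big\|\mathbf p-\frac{\mathbf z-\alpha^2\mathbf h}{\beta}\Big\|^2-\frac{\alpha^2}{\beta}\|\mathbf z-\mathbf h\|^2. \tag{1}$$
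Hence the points that the evader can reach strictly before this pursuer form an open disc containing $\mathbf z$, the Apollonius disc
$$\mathcal R_{\mathbf h}=\{\mathbf p:\|\mathbf p-\mathbf z\|<\alpha\|\mathbf p-\mathbf h\|\}.$$
Its closure $\overline{\mathcal R}_{\mathbf h}$ is given by the weak inequality.

### B. Base Curves

**Definition 1 (Active Pursuer).** A member of $K$ is *active* if it is strictly nearer than every other member to some point of $\mathcal T$.

For $\mathbf h=(x_h,y_h)$, the function $\|(s,0)-\mathbf h\|^2-s^2=\|\mathbf h\|^2-2x_hs$ is affine in $s$. By Assumption 1, different pursuers give different functions. Their lower envelope on $[0,l]$ is a concave polygonal line, whose pieces have strictly decreasing slopes and belong exactly to the active pursuers. We can therefore label the active pursuers $\mathbf h_i=(x_i,y_i)$, and the ends of the pieces $c_i$, so that
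$$x_1<\dots<x_n,\qquad 0=c_0<c_1<\dots<c_n=l,$$
and $\mathbf h_i$ is a nearest member of $K$ to $(s,0)$ for $s\in[c_{i-1},c_i]$. Explicitly,
$$c_i=\frac{\|\mathbf h_{i+1}\|^2-\|\mathbf h_i\|^2}{2(x_{i+1}-x_i)}\qquad(0<i<n).$$

Let $d_i$ be the distance from $(c_i,0)$ to $K$. With $x_0=-\infty$ and $x_{n+1}=+\infty$, put
$$\begin{aligned}
I_i&=\{x\in\mathbb R:\ \beta c_{i-1}+\alpha^2x_i<x<\beta c_i+\alpha^2x_i\},&&1\le i\le n,\\
J_i&=\{x\in\mathbb R:\ \beta c_i+\alpha^2x_i\le x\le\beta c_i+\alpha^2x_{i+1}\},&&0\le i\le n.
\end{aligned}$$
The consecutive intervals $J_0,I_1,J_1,\dots,I_n,J_n$ partition $\mathbb R$.

**Definition 2 (Base Curves).** The hyperbolic and circular base curves are
$$\begin{aligned}
H_i&=\{(x,y): x\in I_i,\ y<0,\ (x-x_i)^2+(1-1/\alpha^2)y^2+\beta y_i^2=0\},&&1\le i\le n,\\
C_i&=\{(x,y): x\in J_i,\ y<0,\ (x-c_i)^2+y^2=\alpha^2d_i^2\},&&0\le i\le n.
\end{aligned}$$

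**Remark 1.** These are the curves of [1, Definition 3]. For $n=1$, the curves $C_0,H_1,C_1$ are $F^1_1,F^1_2,F^1_3$. For $n\ge2$:

- $C_0,H_1$ are $F^2_1,F^2_2$ evaluated at $(\mathbf h_1,\mathbf h_2)$;
- $C_i=F^2_3(\mathbf h_i,\mathbf h_{i+1})$ for $0<i<n$;
- $H_i=F^3(\mathbf h_{i-1},\mathbf h_i,\mathbf h_{i+1})$ for $1<i<n$;
- $H_n,C_n$ are $F^2_4,F^2_5$ evaluated at $(\mathbf h_{n-1},\mathbf h_n)$.

### C. Key Function

Let $f_{\mathbf h}(s)$ be the value of (1) at $\mathbf p=(s,0)$, and define
$$g_K(\mathbf z)=\min_{0\le s\le l}\ \max_{\mathbf h\in K}f_{\mathbf h}(s).$$
The inner maximum is attained by the pursuers nearest to $(s,0)$. For an active pursuer, $f_i=f_{\mathbf h_i}$ is the parabola
$$f_i(s)=\beta(s-\tau_i)^2+y^2-\alpha^2y_i^2-\frac{\alpha^2}{\beta}(x-x_i)^2,\qquad \tau_i=\frac{x-\alpha^2x_i}{\beta}. \tag{2}$$
Set $\tau_0=+\infty$ and $\tau_{n+1}=-\infty$. The $\tau_i$ decrease while the $c_i$ increase, and the intervals above record where the two sequences cross:
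$$x\in I_i\iff c_{i-1}<\tau_i<c_i,\qquad\quad x\in J_i\iff\tau_{i+1}\le c_i\le\tau_i. \tag{3}$$

**Lemma 1 (Crossing Point).** If $x\in I_i$, let $s^*=\tau_i$ and $K'=\{\mathbf h_i\}$. If $x\in J_i$, let $s^*=c_i$ and $K'=\{\mathbf h_i,\mathbf h_{i+1}\}$, omitting the undefined $\mathbf h_0$ or $\mathbf h_{n+1}$. Then
$$g_K(\mathbf z)=g_{K'}(\mathbf z)=f_{\mathbf h}(s^*)\qquad\text{for every }\mathbf h\in K'.$$

*Proof:* By (3), $s^*\in[0,l]$ and each member of $K'$ is nearest to $(s^*,0)$. These members therefore share the value $v=f_{\mathbf h}(s^*)$, and $g_{K'}\le g_K\le v$.

It remains to find, for each $s\in[0,l]$ other than $s^*$, a member of $K'$ with $f_{\mathbf h}(s)\ge v$. If $x\in I_i$, then $v$ is the minimum of the parabola $f_i$. Let $x\in J_i$. If $s<c_i$, then $i\ge1$ and $s<c_i\le\tau_i$, so $f_i(s)>f_i(c_i)=v$. If $s>c_i$, then $i<n$ and $\tau_{i+1}\le c_i<s$, so $f_{i+1}(s)>f_{i+1}(c_i)=v$. ∎

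## IV. One Pursuit Coalition Versus One Evader

### A. Problem Formulation

The pursuit winning region $\mathcal W_P(K)$ consists of the starting points $\mathbf z\in\Omega_{\rm play}$ from which $K$ can force capture in finite time, strictly before the evader reaches $\Omega_{\rm tar}$. The evasion winning region $\mathcal W_E(K)$ consists of those from which the evader can reach $\Omega_{\rm tar}$ uncaptured, whatever the pursuers do. The barrier $\mathcal B(K)$ is the rest of $\Omega_{\rm play}$. Note that an evader can first enter $\Omega_{\rm tar}$ only at a point of $\mathcal T$.

### B. Winning Strategies

The next lemma uses Petrosyan's parallel strategy [3], [4]. The state constraint is handled by the standard device of a fictitious pursuer (see, e.g., [11]).

**Lemma 2 (Confinement).** A pursuer starting at $\mathbf h$ has a strategy such that, for every evader path $\mathbf e(t)$ in $\Omega$ starting at $\mathbf z$, capture occurs in finite time and $\mathbf e(t)\in\mathcal R_{\mathbf h}$ at all earlier times.

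*Proof:* Since $\|\dot{\mathbf e}\|\le\alpha<1$, for almost every $t$ there is a unique $\lambda(t)>0$ with
$$\|\dot{\mathbf e}+\lambda(\mathbf z-\mathbf h)\|=1.$$
It depends continuously on $\dot{\mathbf e}(t)$, and $\lambda\ge(1-\alpha)/\|\mathbf z-\mathbf h\|$. Put
$$\mu(t)=\int_0^t\lambda,\qquad \mathbf w=\mathbf e-(1-\mu)(\mathbf z-\mathbf h).$$
The point $\mathbf w$ starts at $\mathbf h$, has unit speed, and meets $\mathbf e$ at the finite time when $\mu=1$. The pursuer follows $\pi(\mathbf w)$, where $\pi$ is the nearest-point projection onto $\Omega$. Since $\pi$ is 1-Lipschitz and fixes $\Omega$, this is an admissible non-anticipative strategy, and it captures no later than $\mathbf w$ does.

The point $\mathbf a=\mathbf z+\dot{\mathbf e}/\lambda$ satisfies $\|\mathbf a-\mathbf z\|\le\alpha/\lambda=\alpha\|\mathbf a-\mathbf h\|$, so it lies in $\overline{\mathcal R}_{\mathbf h}$. Moreover,
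$$\mathbf e(t)=(1-\mu(t))\,\mathbf z+\int_0^t\lambda\,\mathbf a .$$
Before capture we have $\mu(t)<1$. Thus $\mathbf e(t)$ is an average of points of the closed disc, with positive weight on the interior point $\mathbf z$, and so it lies in the open disc. ∎

**Lemma 3 (Sign Criterion).** The sets $\mathcal W_E(K)$, $\mathcal B(K)$ and $\mathcal W_P(K)$ are the parts of $\Omega_{\rm play}$ where $g_K<0$, $g_K=0$ and $g_K>0$, respectively. On $\mathcal B(K)$, the coalition can force capture no later than arrival.

*Proof:* Suppose $g_K(\mathbf z)\le0$. Some $\mathbf p\in\mathcal T$ lies in all the closed discs, so the segment $[\mathbf z,\mathbf p)\subset\Omega_{\rm play}$ lies in all the open discs. Running along it at full speed, the evader passes each point before any pursuer can be there, and is not captured before arrival. If $g_K(\mathbf z)<0$, then $\mathbf p$ can be chosen in all the open discs, and the evader is not captured at $\mathbf p$ either.

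Suppose $g_K(\mathbf z)\ge0$, and let every member of $K$ use Lemma 2. No point of $\mathcal T$ lies in all the open discs, so capture occurs in finite time and no later than arrival. By continuity, the capture point lies in all the closed discs. If $g_K(\mathbf z)>0$, no point of $\mathcal T$ does, so capture occurs in $\Omega_{\rm play}$.

When $g_K(\mathbf z)=0$, both paragraphs apply, and each side can prevent the other from winning. ∎

### C. General Pursuit Coalitions Versus One Evader

The main result now follows by substitution.

**Theorem 1 (Barrier for Any Pursuit Coalition).** Under Assumptions 1 and 2, every coalition $K$ has the barrier
$$\mathcal B(K)=\big(C_0\cup H_1\cup C_1\cup\dots\cup H_n\cup C_n\big)\cap\Omega_{\rm play}.$$
The regions $\mathcal W_E(K)$ and $\mathcal W_P(K)$ are the parts of $\Omega_{\rm play}$ where $y^2<\Phi(x)$ and $y^2>\Phi(x)$, respectively, with
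$$\Phi(x)=\begin{cases}\alpha^2y_i^2+\dfrac{\alpha^2}{\beta}(x-x_i)^2,&x\in I_i,\\[2mm] \alpha^2d_i^2-(x-c_i)^2,&x\in J_i.\end{cases}$$

*Proof:* If $x\in I_i$, Lemma 1 gives $g_K(\mathbf z)=f_i(\tau_i)$, which is read from (2). If $x\in J_i$, it gives $g_K(\mathbf z)=(x-c_i)^2+y^2-\alpha^2d_i^2$. In both cases $g_K(\mathbf z)=y^2-\Phi(x)$, and the equation $g_K=0$ is that of $H_i$ or $C_i$. Lemma 3 completes the proof. ∎

**Remark 2.** Only the active pursuers occur in the formula, and only through $x_i$ and $y_i^2$. The curves are therefore unchanged when inactive pursuers are deleted or pursuers are reflected in the $x$-axis. With Remark 1, Theorem 1 thus contains Theorems 1–4, Lemmas 3 and 4, and Corollary 1 of [1].

### D. Extension to Unit Controls

The evader in Lemma 3 already runs at full speed. Only the projection in Lemma 2 can slow a player down, and the unused speed can be spent moving toward the evader.

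We use Carathéodory's existence theorem for scalar equations [12, Ch. 2, Sec. 1]. Let $R(t,\theta)$ be measurable in $t$, continuous in $\theta$, and bounded on $[0,T']\times\mathbb R$ for every $T'<T$. Then every local solution of $\dot\theta=R(t,\theta)$, $\theta(0)=0$ extends to $[0,T)$, and there exists a greatest solution.

**Lemma 4 (Full Speed).** Lemma 2 remains true if the pursuer must have speed exactly $1$ almost everywhere.

*Proof:* Let $\boldsymbol\sigma=\pi(\mathbf w)$, and let $T$ be the first time at which $\boldsymbol\sigma=\mathbf e$. Place the pursuer at $(1-\theta)\boldsymbol\sigma+\theta\mathbf e$, which lies in $\Omega$ for $\theta\in[0,1]$. Its velocity is
$$\mathbf b+\dot\theta(\mathbf e-\boldsymbol\sigma),\qquad\text{where }\mathbf b=(1-\theta)\dot{\boldsymbol\sigma}+\theta\dot{\mathbf e},\quad\|\mathbf b\|\le1.$$
For $t<T$, let $R(t,\theta)$ be the larger root $\rho$ of $\|\mathbf b+\rho(\mathbf e-\boldsymbol\sigma)\|^2=1$. It is measurable in $t$, continuous in $\theta$, and lies between $0$ and $2/\|\mathbf e-\boldsymbol\sigma\|$. Extend it to $\theta\notin[0,1]$ by its endpoint values.

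Take the greatest solution of $\dot\theta=R$, $\theta(0)=0$. Its restriction to any $[0,t]$ is the greatest solution there, so the strategy is non-anticipative. The pursuer has unit speed and meets the evader when $\theta=1$ or $t=T$, whichever comes first. Capture is no later than in Lemma 2, so the confinement still holds. ∎

## V. Pursuit Task Assignment

**Lemma 5 (Two Pursuers Suffice).** If $\mathbf z\in\mathcal W_P(K)$, then $\mathbf z\in\mathcal W_P(K')$ for some $K'\subseteq K$ with at most two members. The same holds with $\mathcal B$ in place of $\mathcal W_P$.

*Proof:* Take $K'$ from Lemma 1 and apply Lemma 3. ∎

Adding a pursuer cannot spoil a win, so this includes [1, Lemma 5]. The subcoalition depends on the evader only through its abscissa.

Let evader $j$ start at $\mathbf z_j$. Set $r_{K,j}=1$ if $K$ can force its capture in $\Omega_{\rm play}\cup\mathcal T$, and $r_{K,j}=0$ otherwise. By Lemma 3, $r_{K,j}=1$ exactly when $\mathbf z_j\notin\mathcal W_E(K)$, which Theorem 1 decides. Following [1, Sec. V], a *matching* is a set of pairs $(K,j)$ with $r_{K,j}=1$, pairwise disjoint coalitions and distinct evaders. All matched evaders are stopped when the coalitions play their strategies simultaneously.

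**Theorem 2 (Maximum Matching).** Under Assumptions 1 and 2, the largest size $q$ of a matching is the maximum of $\sum_{K,j}\xi_{K,j}$ over the $N_eN_p(N_p+1)/2$ variables $\xi_{K,j}\in\{0,1\}$ with $|K|\le2$, subject to
$$\xi_{K,j}\le r_{K,j},\qquad \sum_K\xi_{K,j}\le1\ \text{ for each }j,\qquad \sum_j\sum_{K\ni\mathbf h}\xi_{K,j}\le1\ \text{ for each pursuer }\mathbf h.$$
Every maximizer describes a maximum matching.

*Proof:* The feasible points are exactly the indicator vectors of matchings whose coalitions have at most two members. By Lemma 5, the coalitions of any matching can be shrunk to this size without losing a pair. ∎

**Remark 3.** This is Theorem 5 of [1], whose matrices $A_1,A_2,A_3$ encode the three families of constraints. As there, optimality refers to assignments in which each pursuer serves at most one evader. If pursuers may be reassigned after a capture, $q$ is a guaranteed lower bound.

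## VI. Illustrative Example

Take $\Omega=[0,8]\times[-6,2]$, $\alpha=1/2$, and pursuers at $(0,-2)$, $(8,2)$ and $(4,-6)$. The second starts in the target region, and the third is inactive. Then $(c_0,c_1,c_2)=(0,4,8)$ and
$$\Phi(x)=\begin{cases}1+x^2/3,&0\le x\le3,\\ 5-(x-4)^2,&3\le x\le5,\\ 1+(x-8)^2/3,&5\le x\le8.\end{cases}$$
An evader at $(4,-5/2)$ has $y^2=25/4>5=\Phi(4)$, so the first two pursuers capture it. For the three pursuers taken singly, $\Phi(4)$ equals $19/3$, $19/3$ and $9$. Each value exceeds $25/4$, so no single pursuer suffices.

## VII. Conclusions

The barrier of [1] is the zero set of the minimum, over the target line, of an upper envelope of parabolas. That minimum occurs where their decreasing vertices cross the increasing breakpoints of the envelope. A crossing inside a piece gives a hyperbolic arc, and a crossing at an end of a piece gives a circular arc. At most two parabolas are involved in either case, which explains why the task assignment needs only single pursuers and pairs.

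## References

[1] R. Yan, Z. Shi, and Y. Zhong, "Task assignment for multiplayer reach-avoid games in convex domains via analytical barriers," arXiv:1904.02789, 2019.

[2] R. Isaacs, *Differential Games*. Wiley, 1965.

[3] L. A. Petrosjan, *Differential Games of Pursuit*. World Scientific, 1993.

[4] A. A. Azamov and B. T. Samatov, "The Π-strategy: Analogies and applications," *Contributions to Game Theory and Management*, vol. 4, pp. 33–46, 2011.

[5] M. Dorothy, D. Maity, D. Shishika, and A. Von Moll, "One Apollonius circle is enough for many pursuit-evasion games," arXiv:2111.09205, 2021.

[6] H. Fu and H. H.-T. Liu, "Justification of the geometric solution of a target defense game with faster defenders and a convex target area using the HJI equation," *Automatica*, vol. 149, 110811, 2023.

[7] S. Ivanov and E. Koshkin, "Discrete-time optimal pursuit in reach-avoid games," arXiv:2612.07371, 2026.

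[8] T. Zhao and Z. Ji, "Helly numbers of reach-avoid games," arXiv:2612.25999, 2026.

[9] Y. Lee and E. Bakolas, "Guarding a target set from a single attacker in the Euclidean space," arXiv:2109.07075, 2021.

[10] E. Garcia, D. W. Casbeer, and M. Pachter, "The barrier surface in the cooperative football differential game," arXiv:2006.03682, 2020.

[11] I. A. Alias, K. Jaman, and G. Ibragimov, "Pursuit differential game of many pursuers and one evader in a convex hyperspace," *Mathematical Modeling and Computing*, vol. 9, no. 1, pp. 9–17, 2022.

[12] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.
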